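# Successive eigenvalue enclosure: a certifying method for generalized eigenvalue problems with a solvable base problem, and complexity estimates

Claude

*Autonomous unpublished manuscript*

We present a deterministic method which encloses, between guaranteed bounds, the eigenvalues of the symmetric problem $Au=\lambda Bu$ below a given level $\Lambda$. We call it *successive eigenvalue enclosure*, or SEE. It requires a positive definite preconditioner $A_0$ with $A_0\le A\le\kappa A_0$, for whose low-rank modifications the eigenvalue problem can be solved. The constant $\kappa$ need not be known. We assume exact arithmetic and count only products with $A$, of which each step uses one.

From every initial subspace, and without any assumption on gaps or multiplicities, SEE reaches relative accuracy $\varepsilon$ in $O(\sqrt{\kappa ps})$ steps times a single logarithm. Here $p$ is the number of eigenvalues of $A_0u=\lambda Bu$ not exceeding $4\Lambda$, and $s\le p$ is a weighted count of the low eigenvalues of the given problem. The estimate persists if only $5p$ basis vectors are retained. We also prove that, in the worst case, no deterministic algorithm improves on this geometric mean by more than the logarithm, and that for $s=p$ the logarithmic dependence on $\varepsilon$ is necessary too.

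**Keywords:** eigensolvers with preconditioning; guaranteed eigenvalue bounds; intermediate problems; multiple and clustered eigenvalues; complexity

## Prolegomena

Ovtchinnikov & Xanthis (2001) argued that trust in an eigenvalue computation should rest on proof. Their successive eigenvalue relaxation (SER) adds one vector at a time to a trial subspace, and comes with an estimate that tolerates clusters. That estimate has a hypothesis: the initial Ritz values must already lie below the first unwanted eigenvalue. Without it, the method may converge to the wrong eigenvalues, and small residuals will not reveal the omission.

To verify the hypothesis one needs a *lower* bound for an eigenvalue, which the Rayleigh–Ritz method does not supply. We therefore ask for an iteration of the same kind that proves its own answer, and for the least number of operator applications that such a proof can cost.

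## 1. Introduction

We consider the problem

$$Au=\lambda Bu, \tag{1.1}$$

where $A$ is symmetric positive definite and $B$ is symmetric positive semidefinite.

The theory of preconditioned eigensolvers now includes sharp one-step estimates (Knyazev & Neymeyr 2003), cluster-robust estimates (Ovtchinnikov 2006; Zhou & Neymeyr 2019), weaker conditions on the initial vector (Alimisis *et al.* 2024) and local acceleration (Shao & Chen 2023). These results need a condition on the start to identify the limit. Randomized inner–outer methods converge globally at an accelerated rate (Allen-Zhu & Li 2017), but their answers are correct only with high probability.

Guaranteed lower bounds have a separate literature. Bounds of Temple–Kato–Lehmann type require a rough lower bound for a higher eigenvalue (see Vejchodský & Šebestová 2017), often obtained by homotopy from a solvable problem (Plum 1991). The finite element bounds of Carstensen & Gedicke (2014) and Liu (2015) reduce a differential problem to a matrix problem, whose eigenvalues must still be found with the correct indices.

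Closest to the present work is the method of *intermediate problems* of Weinstein and Aronszajn (Bazley & Fox 1961; Weinstein & Stenger 1972). It raises the eigenvalues of a solvable *base problem*

$$A_0u=\lambda^0Bu,\qquad 0<A_0\le A\le\kappa A_0, \tag{1.2}$$

by corrections of finite rank. Its convergence has been studied for prescribed families of trial vectors (Beattie & Greenlee 1987).

We use these classical bounds, but let the intermediate problem choose the next trial vector. Our main result, theorem 4.1, is that the number of steps is then at most a constant times

$$\sqrt{\kappa ps}\,\log\frac{4p\Lambda}{\varepsilon\lambda_1^0},\qquad p=\#\{i:\lambda_i^0\le4\Lambda\},\quad s=\sum_{i\le p}\min\{1,\Lambda/\lambda_i\}.$$

For comparison, one could apply block inverse iteration, with inner conjugate gradients, to the $p$ base eigenvectors. The standard estimate for just one outer iteration is already of order $p\sqrt\kappa$. The geometric mean is smaller by the factor $\sqrt{p/s}$, which can be of order $\sqrt\kappa$. Theorem 5.1 shows that the geometric mean is a property of the problem, and not only of our method. We know of no earlier upper or lower bound of this form.

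SEE asks more of the preconditioner than SER does. The inequality $A_0\le A$ must be guaranteed, and the intermediate problems must be solvable. The model case is that of diagonal $A_0$ and $B$, where these problems are diagonal plus low rank.

## 2. Notation

All matrices are real, $(\cdot,\cdot)$ and $|\cdot|$ are the scalar product and norm in $\mathbb R^N$, and $x_+=\max\{x,0\}$. We assume (1.2) throughout and write $W=A-A_0$. A subspace and a basis matrix for it share the letter $V$. The intermediate operator is

$$L_V=A_0+WV(V^TWV)^+V^TW=A_0+W^{1/2}\Pi W^{1/2},$$

where $\Pi$ is the orthogonal projector onto $W^{1/2}V$. It is computable from $AV$, increases with $V$, and satisfies

$$A_0\le L_V\le A,\qquad L_Vx=Ax\quad(x\in V). \tag{2.1}$$

For the analysis we put

$$X_V=B^{1/2}V(V^TAV)^{-1}V^TB^{1/2},\quad K=B^{1/2}A^{-1}B^{1/2},\quad Y_V=B^{1/2}L_V^{-1}B^{1/2}.$$

Then $0\le X_V\le K\le Y_V$. We denote the eigenvalues of a symmetric matrix $Z$ by $\mu_1(Z)\ge\mu_2(Z)\ge\cdots$. The reciprocals of $\mu_i(X_V)$, $\mu_i(K)$ and $\mu_i(Y_V)$, with $1/0=\infty$, are the Ritz values $\theta_i(V)$, the eigenvalues $\lambda_i$ of (1.1), and the eigenvalues $\ell_i(V)$ of $L_Vv=\ell Bv$. Hence

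$$\ell_i\le\lambda_i\le\theta_i\quad\text{for all }i. \tag{2.2}$$

Let $\Lambda>0$ and $0<\varepsilon<1$. Numbers satisfying (2.2) form an *$\varepsilon$-enclosure at level $\Lambda$* if

$$\ell_i\ge(1-\varepsilon)\min\{\theta_i,\Lambda\}\quad\text{for all }i. \tag{2.3}$$

Each eigenvalue is then either located, with its index, to relative accuracy $\varepsilon$, or proved to be at least $(1-\varepsilon)\Lambda$.

In the lemmas and proofs of §§3 and 4 we scale $B$ so that $\Lambda=1$. We write $\tau(Z)=\operatorname{tr}(Z-I)_+$, and use repeatedly the Cauchy–Schwarz inequality in the form

$$(Dg)(Dg)^T\le(Dg,g)\,D\qquad(D\ge0). \tag{2.4}$$

## 3. The SEE method

Start from any subspace $V=V_0$, possibly $\{0\}$, and repeat the following.

1. Compute the Ritz values, and the $B$-orthonormal eigenvectors $v_i$ of $L_Vv=\ell Bv$ with $\ell_i<\Lambda$. Call these indices *active*.
2. If (2.3) holds, stop.
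3. Choose an active index maximizing $\delta_i=\ell_i^{-1}\sin^2\angle(v_i,V)$, with the angle measured in the scalar product $(L_V\cdot,\cdot)$. Add $v_i$ to $V$ and compute $Av_i$.

Ties, and bases of multiple eigenspaces, may be chosen arbitrarily.

If $x\in V$ is a $W$-orthogonal projection of $v_i$, then $(A_0-\ell_iB)(x-v_i)=(A-\ell_iB)x$. Thus SEE expands the subspace as the method of Davidson (1975) does, with $(\ell_i,x)$ in place of a Ritz pair.

The following lemma says that a step which does little for the upper bounds does much for the lower bounds.

**Lemma 3.1.** *Let $g\in\mathbb R^N$, $r=(Y_V-X_V)g$, $\delta=(r,g)>0$ and $V'=V+\operatorname{span}\{L_V^{-1}B^{1/2}g\}$. Then, for some $\alpha\in[1,\kappa]$,*

$$X_{V'}=X_V+\frac{rr^T}{\alpha\delta},\qquad ((Y_V-Y_{V'})g,g)\ge\frac{\alpha-1}{\kappa}\,\delta. \tag{3.1}$$

*Proof.* Put $L=L_V$, $L'=L_{V'}$, $f=B^{1/2}g$, $u=L^{-1}f$ and $d=u-V(V^TAV)^{-1}V^Tf$. By (2.1), $d$ is both $L$-orthogonal and $A$-orthogonal to $V$. Also $r=B^{1/2}d$ and

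$$\delta=(Lu,d)=(Ld,d). \tag{3.2}$$

The first assertion follows with $\alpha=(Ad,d)/(Ld,d)$.

Since $L\le L'\le\kappa L$, we have $L^{-1}-L'^{-1}\ge\kappa^{-1}L^{-1}(L'-L)L^{-1}$. Finally, $u\in V'$ and $u-d\in V$ give

$$((L'-L)u,u)=((A-L)u,u)=((A-L)d,d)=(\alpha-1)\delta.\qquad\blacksquare$$

For a fixed $g$, (3.1) multiplies $\delta$ by at most $(1-\kappa^{-1/2})^2$. That case corresponds to the Gauss and Gauss–Radau bounds for a linear system (Golub & Meurant 2010). Obtaining acceleration by contracting the gap between two bounds is also familiar in convex optimization (Drusvyatskiy *et al.* 2018). The difficulty here is that $g$ changes at every step.

**Lemma 3.2.** *Suppose that SEE performs a step from $V$, with $a$ active indices and $\delta=\max\delta_i$. This is the step of lemma 3.1 for a unit eigenvector $g$ of $Y_V$ with eigenvalue greater than $1$, and $\delta>\varepsilon/a$. Moreover, if $X_V\le Z_1\le Z_2\le Y_V$, then*

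$$\tau(Z_2)-\tau(Z_1)\le\delta\cdot\#\{i:\mu_i(Z_2)>1\}. \tag{3.3}$$

*Proof.* The vectors $g_i=B^{1/2}v_i$ are orthonormal eigenvectors of $Y_V$, and $L_V^{-1}B^{1/2}g_i=v_i/\ell_i$. By (3.2), $\delta_i=((Y_V-X_V)g_i,g_i)$. Ky Fan's maximum principle for $X_V$ gives

$$\sum_{i\le j}\bigl(\mu_i(Y_V)-\mu_i(X_V)\bigr)\le j\delta\qquad(j\le a).$$

Taking $j=\#\{i:\mu_i(Z_2)>1\}$ proves (3.3). An index violating (2.3) is active and has $\mu_i(Y_V)-\mu_i(X_V)>\varepsilon$, so $a\delta>\varepsilon$. $\blacksquare$

As in SER, vectors can be discarded. We call the replacement of $V$ by the subspace $V^c$ below a *compression*.

**Lemma 3.3.** *Let $P$ be the spectral projector of $Y_{\{0\}}$ for $[\frac14,\infty)$, and $p$ its rank. Without further products with $A$, one can compute $V^c\subset V$ of dimension at most $5p$ such that passing from $V$ to $V^c$ preserves $X_VP$, $Y_VP$, and the eigenvalues of $X_V$ and $Y_V$ in $[\frac14,\infty)$ with their multiplicities.*

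*Proof.* Let $f=B^{1/2}g$. The vector $X_Vg$ is preserved if $V^c$ contains $V(V^TAV)^{-1}V^Tf$. The vector $Y_Vg$ is preserved if $V^c$ contains a $W$-orthogonal projection $x$ of $u=L_V^{-1}f$ onto $V$, since then $L_{V^c}u=A_0u+Wx=L_Vu$.

Preserve in this way each of $X_V$ and $Y_V$ on the range of $P$ and on its own eigenvectors with eigenvalues at least $\frac14$. This takes at most $4p$ vectors. Since $X_{V^c}\le X_V$, no new eigenvalue of $X_{V^c}$ appears in $[\frac14,\infty)$.

Both $\frac14I-Y_V$ and $\frac14I-Y_{V^c}$ are positive definite on $T=\ker P$. Hence $S=\{g:(\frac14I-Y_V)g\perp T\}$ is a $p$-dimensional complement of $T$. Preserve $Y_V$ on $S$ too. The two forms are then block diagonal on $S\oplus T$ and agree on $S$, so they have the same inertia. $\blacksquare$

## 4. Convergence estimates

Let $Y_*=Y_{\{0\}}$ and $\ell_i^*=\lambda_i^0$. If no compression is used, we may instead take $Y_*=Y_{V_0}$ and $\ell_i^*=\ell_i(V_0)$. In either case $Y_V\le Y_*$ throughout the iteration. We assume $\ell_1^*<\Lambda$, since otherwise SEE stops at once.

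**Theorem 4.1.** *Assume (1.2), and let*

$$p=\#\{i:\ell_i^*\le4\Lambda\},\qquad s=\sum_{i\le p}\min\{1,\Lambda/\lambda_i\},\qquad \mathcal L=\log_2\frac{4p\Lambda}{\varepsilon\ell_1^*}.$$

*From any initial subspace, with or without compressions between steps, SEE returns an $\varepsilon$-enclosure at level $\Lambda$ after at most $80\sqrt{\kappa ps}\,\mathcal L$ steps.*

The excess of base eigenvalues has to be paid for only once.

**Corollary 4.2.** *Let $\lambda_1<\Lambda$ and $m=\#\{i:\lambda_i\le5\Lambda\}$. Run SEE at level $6\Lambda$ with tolerance $\frac15$. Then continue, without compression, at level $\Lambda$ with tolerance $\varepsilon$. The second run takes at most*

$$80\,m\sqrt\kappa\,\log_2\frac{5m\Lambda}{\varepsilon\lambda_1}$$

*steps.*

*Proof.* After the first run $\ell_i\ge\frac45\min\{\lambda_i,6\Lambda\}$. Theorem 4.1 therefore applies to the second run with $s\le p\le m$ and $\ell_1^*\ge\frac45\lambda_1$. $\blacksquare$

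If the base spectrum becomes dense between $\Lambda$ and $4\Lambda$, as for discretized operators with essential spectrum, the following estimate is preferable. The method does not need to know $\gamma$.

**Theorem 4.3.** *Assume (1.2). Let $0<\gamma<1$ and $p=\#\{i:\ell_i^*\le\Lambda/(1-\gamma)\}$, and define $\mathcal L$ with this $p$. From any initial subspace, SEE without compression stops after at most $p\,(5\sqrt\kappa\,\gamma^{-3/2}+6\gamma^{-2})\,\mathcal L$ steps.*

### (a) Proof of theorem 4.1

Let $P$ be the spectral projector of $Y_*$ for $[\frac14,\infty)$. For $\eta>0$ put

$$w_\eta(x)=\begin{cases}0,&x<\frac14,\\[2pt] \dfrac1{\eta+(1-x)_+},&x\ge\frac14,\end{cases}\qquad \phi_\eta(x)=\int_0^xw_\eta,$$

$$\Psi_\eta(Z)=\operatorname{tr}\phi_\eta(Z)+\frac{2}{1+\eta}\operatorname{tr}PZ,\qquad \Gamma_\eta(Z)=w_\eta(Z)+\frac{2}{1+\eta}P.$$

Since $\phi_\eta$ is convex, Klein's trace inequality gives

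$$\Psi_\eta(Z+D)\ge\Psi_\eta(Z)+\operatorname{tr}\Gamma_\eta(Z)D. \tag{4.1}$$

In particular, $\Psi_\eta$ is monotone. The term containing $P$ records progress towards eigenvectors that are not yet visible in the low Ritz values.

**Lemma 4.4.** *Let $0\le Z\le Y\le Y_*$ and $Yg=yg$, where $|g|=1$ and $y\ge1$. Put $r=(Y-Z)g$ and $\delta=(r,g)$. Then*

$$(\Gamma_\eta(Z)r,r)\ge\frac{\delta^2}{4(\eta+\delta)}.$$

*Proof.* Let $z_j$ be the eigenvalues of $Z$, and $c_j$ the coordinates of $g$ in an orthonormal eigenbasis. Then $r$ has coordinates $(y-z_j)c_j$, and $\delta\le h+t$, where

$$h=\sum_{1/4\le z_j<y}(y-z_j)c_j^2,\qquad t=\sum_{z_j<1/4}(y-z_j)c_j^2.$$

Suppose $h\ge\delta/2$. In the first sum $1/w_\eta(z_j)\le\eta+y-z_j$, so Cauchy–Schwarz gives $h^2\le(w_\eta(Z)r,r)(\eta+h)$. The claim follows because $h^2/(\eta+h)$ increases with $h$.

Otherwise $t>\delta/2$, and $|r|^2\ge\frac34t\ge\frac38\delta$. By (2.4), $rr^T\le\delta Y_*$, so $|(I-P)r|^2\le\delta/4\le\frac23|r|^2$. Since also $|r|\ge\delta$,

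$$|Pr|^2\ge|r|^2/3\ge\max\{\delta/8,\ \delta^2/3\}.$$

Thus $(1+\eta)\delta^2\le8(\eta+\delta)|Pr|^2$, and the claim follows again. $\blacksquare$

Write $s(Z)=\sum_{i\le p}\min\{1,\mu_i(Z)\}$, so that $s(K)=s$, and $\bar y=\mu_1(Y_*)>1$.

**Lemma 4.5.** *Let $0\le Z_1\le Z_2\le Y_*$ and $\Delta_\eta=\Psi_\eta(Z_2)-\Psi_\eta(Z_1)$. Then $\Delta_{\bar y}\le3s(Z_2)$. If $e=\tau(Z_2)-\tau(Z_1)\le\eta\,s(Z_2)$, then*

$$\Delta_{\eta/2}\le\Delta_\eta+6s(Z_2).$$

*Proof.* Only the first $p$ eigenvalues of $Z_2$ can reach $\frac14$, so at most $4s(Z_2)$ of them do. The first claim follows from $\Psi_{\bar y}(Z_2)\le3\sum_{i\le p}\mu_i(Z_2)/\bar y$.

The non-negative function $w_{\eta/2}-w_\eta$ vanishes below $\frac14$, has integral at most $\ln2$ over $[\frac14,1]$, and equals $1/\eta$ above $1$. Integrating it from $\mu_i(Z_1)$ to $\mu_i(Z_2)$ and summing, we obtain

$$\Delta_{\eta/2}-\Delta_\eta\le4s(Z_2)\ln2+\frac e\eta+\frac2{1+\eta}\operatorname{tr}P(Z_2-Z_1).$$

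Let $Z_1$ have $j$ eigenvalues greater than $1$. Let $Q$ be the orthogonal projector onto the span of their eigenvectors and the range of $P$. Its rank is at most $p+j$, so

$$\operatorname{tr}QZ_1\ge\tau(Z_1)+j,\qquad \operatorname{tr}QZ_2\le\tau(Z_2)+s(Z_2)+j.$$

Hence $\operatorname{tr}P(Z_2-Z_1)\le\operatorname{tr}Q(Z_2-Z_1)\le(1+\eta)s(Z_2)$. It remains to note that $4\ln2+3<6$. $\blacksquare$

We now follow the iteration with an auxiliary parameter $\eta$, initially $\bar y$. Before each step, halve $\eta$ for as long as it exceeds that step's $\delta$. By lemma 3.2, $\delta>\varepsilon/p$, so there are at most $\mathcal L-1$ halvings in total. Consider the non-negative quantities

$$\Delta^X=\Psi_\eta(K)-\Psi_\eta(X_V),\qquad \Delta^Y=\Psi_\eta(Y_V)-\Psi_\eta(K).$$

Initially they are at most $3s$ and $3p$. A halving increases them by at most $6s$ and $6p$, by (3.3) and lemma 4.5. A compression changes neither.

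In a step we have $\eta\le\delta$. By (3.1), (4.1) and lemma 4.4 with $Z=X_V$, the quantity $\Delta^X$ decreases by at least

$$\frac1{\alpha\delta}\cdot\frac{\delta^2}{4(\eta+\delta)}\ge\frac1{8\alpha}.$$

Put $\beta=((Y_V-Y_{V'})g,g)$, so that $\beta/\eta\ge(\alpha-1)/\kappa$. By (2.4), (4.1) and lemma 4.4 with $Z=Y_{V'}$, the quantity $\Delta^Y$ decreases by at least

$$\frac{\beta}{4(\eta+\beta)}\ge\frac{\alpha-1}{8\kappa}.$$

(For $\beta=0$ this is just monotonicity.) Summing over the first $n$ steps gives

$$\sum_{j=1}^n\frac1{\alpha_j}\le48s\mathcal L,\qquad \sum_{j=1}^n(\alpha_j-1)\le48\kappa p\mathcal L.$$

By Cauchy–Schwarz,

$$n^2\le\Bigl(\sum_j\frac1{\alpha_j}\Bigr)\Bigl(n+\sum_j(\alpha_j-1)\Bigr). \tag{4.2}$$

With $M=48\sqrt{\kappa ps}\,\mathcal L$ this yields $n^2\le Mn+M^2$. Thus $n\le1.62M<80\sqrt{\kappa ps}\,\mathcal L$. $\blacksquare$

### (b) Proof of theorem 4.3

We keep the halving rule and (4.2), but measure progress differently. Let the columns of $F$ be the first $p$ orthonormal eigenvectors of $Y_*$. Then $Y_*<1-\gamma$ on $T=\ker F^T$.

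*Lower bounds.* Write $y_i=\mu_i(Y_V)$ and $y_i'=\mu_i(Y_{V'})$, and put

$$\Delta^Y=\sum_{i\le p}\int_{\mu_i(K)}^{y_i}\frac{dx}{\eta+(1-x)_+}.$$

Initially $\Delta^Y\le p$. By (3.3), a halving adds at most $p\ln2+p\le2p$.

In a step, $Y_V-Y_{V'}$ has rank at most one, so $y_i\ge y_i'\ge y_{i+1}$, with $y_{N+1}=0$. Let $g$ belong to the eigenvalue $y=y_k>1$. Then $\Delta^Y$ decreases by at least $\ln R(\eta)$, where

$$R(\eta)=\prod_{i=k}^p\frac{\eta+y-y_i'}{\eta+y-y_i}.$$

We claim that $R(\eta)\ge1+\gamma\beta/\eta$, with $\beta$ as above. By continuity we may assume the $y_i$ distinct: add to both matrices the same small positive semidefinite matrix, diagonal in an eigenbasis of $Y_V$ containing $g$. The determinant formula for a rank-one perturbation then gives

$$\beta=(y-y_k')\prod_{i\ne k}\frac{y-y_i'}{y-y_i}.$$

The factors with $i<k$ lie in $[0,1]$. The product of those with $i>p$ is at most $y/(y-y_{p+1})\le1/\gamma$, by telescoping. Hence the residue of $R$ at $0$ is at least $\gamma\beta$. By interlacing all its residues are non-negative, and $R(\infty)=1$. This proves the claim.

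Each step thus decreases $\Delta^Y$ by at least $\gamma(\alpha-1)/(2\kappa)$, and

$$\sum_j(\alpha_j-1)\le4\kappa p\mathcal L/\gamma. \tag{4.3}$$

*Upper bounds.* For $Z\ge0$ and $\xi>0$ define

$$\Theta_\xi(Z)=\min_{G>0}\bigl\{\xi^{-1}\tau(Z+FGF^T)-\ln\det(G/\xi)\bigr\},$$

where $G$ is $p\times p$. The minimum is attained because $\tau(Z+FGF^T)\ge\operatorname{tr}G-p$. The same inequality, and the choice $G=\xi I$, give

$$p-p/\xi\le\Theta_\xi(Z)\le p+\tau(Z)/\xi.$$

Monotonicity of $\tau$ gives $\Theta_{\xi/2}(Z)\ge\Theta_\xi(Z)+\tau(Z)/\xi-p\ln2$. Take $\xi=\gamma\eta/2$ and

$$\Delta^X=p+\tau(K)/\xi-\Theta_\xi(X_V)\ge0.$$

Initially $\Delta^X\le p\bar y/\xi=2p/\gamma$. By (3.3), a halving adds at most $3p/\gamma$.

Fix a step and put $Z=X_V$. Let $G$ be the minimizer, $H=FGF^T$ and $\tilde Z=Z+H$. The optimality condition provides a subgradient $\xi\Gamma$ of $\tau$ at $\tilde Z$ with $F^T\Gamma F=G^{-1}$. Thus $\Gamma\ge0$ equals $1/\xi$ on the eigenvectors of $\tilde Z$ with eigenvalues above $1$, and vanishes on those with eigenvalues below $1$. Also $H\Gamma H=H$, and consequently $\Gamma H\Gamma\le\Gamma$. By joint convexity in $(Z,G)$, $\Gamma$ is a subgradient of $\Theta_\xi$ at $Z$.

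We claim that $r=(yI-Z)g$ satisfies

$$(\Gamma r,r)\ge\gamma\delta-\xi. \tag{4.4}$$

Write $g=u+\psi$, where $u$ is the spectral component of $g$ for the eigenvalues of $\tilde Z$ above $y$. Since $u=\xi\Gamma u$,

$$((yI-Z)u,u)\le(Hu,u)\le\xi^2(\Gamma u,u)\le\xi.$$

The matrix $E=(I-\tilde Z)_++H$ satisfies $(E\psi,\psi)\le((yI-Z)\psi,\psi)$. Therefore

$$2(r,\psi)-(E\psi,\psi)\ge\delta-((yI-Z)u,u)\ge\delta-\xi. \tag{4.5}$$

Split $\psi=h+t$ with $h=\Gamma H\psi$. Then $t\in T$ and $Eh=Hh=H\psi$, so $(Eh,t)=0$. For the first component,

$$2(r,h)-(Eh,h)=2(\Gamma r,H\psi)-(\Gamma H\psi,H\psi)\le(\Gamma r,r).$$

For the second, (2.4) gives

$$(r,t)^2\le\delta((Y_*-Z)t,t)\le(1-\gamma)\delta((I-Z)t,t)\le(1-\gamma)\delta(Et,t),$$

whence $2(r,t)-(Et,t)\le(1-\gamma)\delta$. Adding the two bounds and using (4.5) proves (4.4).

By (3.1) and (4.4), each step decreases $\Delta^X$ by at least $\gamma/(2\alpha)$. Hence $\sum_j1/\alpha_j\le6p\mathcal L/\gamma^2$. Insert this and (4.3) into (4.2), and use the fact that $n^2\le an+b$ implies $n\le a+\sqrt b$. $\blacksquare$

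## 5. Optimality

By an *enclosure algorithm* we mean any deterministic procedure which is given $A_0,B,\kappa,\Lambda,\varepsilon$, learns about $A$ only through adaptively chosen products $Av$, and returns an $\varepsilon$-enclosure for every $A$ satisfying (1.2). Its other computations and its memory are unrestricted. Below, $p$ and $s$ are the quantities of theorem 4.1 for the base problem.

**Theorem 5.1.** *The following hold for every enclosure algorithm.*

*(i) On every $A$ satisfying (1.2), it uses at least*

$$\#\{i:\lambda_i^0<(1-\varepsilon)\Lambda\}-\#\{i:\lambda_i<\Lambda\}$$

*products.*

*In (ii) and (iii), let $A_0=I$, let $B$ be an orthogonal projector of rank $p$, and let $N$ be sufficiently large.*

*(ii) Let $\Lambda=4$, $\varepsilon<\frac12$, and let the integer $k\ge1$ satisfy $2k\le p\le(\kappa-1)k/32$. There is an $A$ with $s\le k$ on which it uses at least $\frac1{17}\sqrt{(\kappa-1)pk}$ products.*

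*(iii) Let $\kappa>1$ and $\Lambda=(\sqrt\kappa+1)/2$. There is an $A$ with $s=p$ on which it uses at least $\frac p4\bigl((\sqrt\kappa-1)\ln(1/\varepsilon)-2\bigr)$ products.*

One always has $s\le p\le4\kappa s$. Thus (ii) and (iii) cover, up to constants, all possible ratios $p/s$. Part (i) is the classical rank restriction on intermediate problems. For the other parts we adapt the resisting oracle of Nemirovsky & Yudin (1983) to $p$ chains, which the algorithm may mix arbitrarily.

*Proof.* The algorithm cannot stop on $A$ while its data are consistent with an admissible $A'$ such that, for some $i$,

$$\lambda_i(A')<(1-\varepsilon)\min\{\lambda_i(A),\Lambda\}. \tag{5.1}$$

For (i), let $V$ be the span of its $n$ queries and take $A'=L_V$. Then $\lambda_i(A')\le\lambda^0_{i+n}$ whenever $i+n\le N$. Apply this with $i=1+\#\{j:\lambda_j<\Lambda\}$.

*The oracle.* Let $\mathcal F$ be the range of $B$, $c=(\kappa-1)/4$, and $J=\rho B+I-B$ with $0<\rho\le1$. We maintain mutually orthogonal subspaces $\mathcal O,\mathcal D,\mathcal G$, initially $\mathcal F,\{0\},\{0\}$.

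Given a query $v$, first add to $\mathcal G$ the component of $Jv$ orthogonal to all three. If the $\mathcal O$-component of $Jv$ is non-zero, normalize it to a new unit vector $d_j$ and move $d_j$ from $\mathcal O$ to $\mathcal D$. In that case, also add to $\mathcal O$ a unit vector $e_j$ orthogonal to all three subspaces. Now $Jv\in\mathcal D\oplus\mathcal G$. Return

$$v+cJ\sum_j(d_j-e_j)(d_j-e_j)^TJv.$$

Do this for at most $n$ queries, which is possible if $N\ge p+2n$, and let $\nu\le n$ be the number of pairs created. Later pairs, and the final $\mathcal O$, are orthogonal to $Jv$. Hence all answers are consistent with

$$A(\sigma)=I+cJ\Bigl(\sum_{j\le\nu}(d_j-e_j)(d_j-e_j)^T+\sigma P_{\mathcal O}\Bigr)J,\qquad0\le\sigma\le1,$$

where $P_{\mathcal O}$ projects orthogonally onto the final $\mathcal O$. The $d_j$ are orthonormal and orthogonal to $\mathcal O$. The $e_j$ are orthonormal and orthogonal to $\mathcal F$. The matrix in parentheses is therefore at most $4I$, so $I\le A(\sigma)\le\kappa I$.

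For $0<q\le1$ and $f\in\mathcal F$, define $U_0f=f$ and

$$a_j(f)=(U_{j-1}f,d_j),\qquad U_jf=U_{j-1}f-a_j(f)(d_j-qe_j).$$

Each stage maps one $\mathcal O$ onto the next, sending $d_j$ to $qe_j$ and fixing the vectors orthogonal to $d_j$. Thus $U=U_\nu:\mathcal F\to\mathcal O$ has $|\det U|=q^\nu$, and

$$\psi(f):=f+q\sum_ja_j(f)e_j=Uf+\sum_ja_j(f)d_j. \tag{5.2}$$

In particular, $(\psi(f),d_j-e_j)=(1-q)a_j(f)$.

*Part (ii).* Take

$$n=\bigl\lfloor\sqrt{(\kappa-1)pk/32}\bigr\rfloor-p\ge0,\qquad \rho^2=\frac p{2(n+p)},\qquad q=1.$$

The $U_j$ are isometries, so the quadratic form $Q(f)=\sum_ja_j(f)^2$ has trace $\nu$. The identity $f=\sum_ja_j(f)(d_j-e_j)+Uf$ and Cauchy–Schwarz give, for all $x$,

$$\rho^2(f,x)^2=(f,Jx)^2\le\bigl(Q(f)+|f|^2\bigr)(A(1)x,x)/c.$$

Hence $(A(1)^{-1}f,f)\le(Q(f)+|f|^2)/(c\rho^2)$, and

$$\sum_i\frac1{\lambda_i(A(1))}\le\frac{n+p}{c\rho^2}\le\frac k4.$$

So $A(1)$ has $s\le k$ and $\lambda_k\ge4$.

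On the other hand, $x=f+\rho\sum_ja_j(f)e_j$ satisfies $Jx=\rho\psi(f)$. Therefore $(A(0)x,x)=|f|^2+\rho^2Q(f)$ and $(Bx,x)=|f|^2$. The $k$th smallest eigenvalue of $Q$ is at most $2n/p$, so $\lambda_k(A(0))\le2$.

By (5.1), the number $n'$ of products used on $A(1)$ exceeds $n$. By (i), also $n'\ge p/2$. Thus $3n'\ge n'+p>\sqrt{(\kappa-1)pk/32}$, which proves (ii).

*Part (iii).* Take $\rho=1$ and $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Then $c(1-q)^2=q$ and $\Lambda=c(1-q)/q$. For $\psi=\psi(f)$, (5.2) gives

$$A(1-q)\psi=\psi+c(1-q)\Bigl(\psi-\frac{\psi-f}q\Bigr)=\Lambda f=\Lambda B\psi.$$

All $p$ finite eigenvalues for $A(1-q)$ therefore equal $\Lambda$.

Choose a unit $f$ with $|Uf|\ge q^{\nu/p}\ge q^{n/p}$. The Rayleigh quotient of $\psi(f)$ shows that

$$\lambda_1(A(0))\le\Lambda-c(1-q)|Uf|^2\le\Lambda\bigl(1-q^{1+2n/p}\bigr).$$

By (5.1), $n$ products do not suffice if $q^{1+2n/p}>\varepsilon$. The result follows from $\ln(1/q)\le2/(\sqrt\kappa-1)$. $\blacksquare$

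## 6. Example

We illustrate the estimates analytically. Consider

$$-\nabla\cdot(a\nabla u)=\lambda u\quad\text{in }\Omega=(0,\pi)^3,\qquad u|_{\partial\Omega}=0,$$

where $a$ is measurable and $1\le a\le\kappa$. Discretize by the Rayleigh–Ritz method, using the orthonormal sine functions with frequencies $j\in\{1,\dots,M\}^3$. Then $B=I$, and we take $A_0=\operatorname{diag}(|j|^2)$. Let $\Lambda>3$, and let $C$ denote absolute constants.

Since $p\le C\Lambda^{3/2}$, SEE certifies the discrete spectrum below $\Lambda$ in at most $C\sqrt\kappa\,\Lambda^{3/2}\ln(\Lambda/\varepsilon)$ steps. This holds for all $M$, whatever clusters the coefficient produces.

Now let the material be stiff apart from small defects: $a=\kappa$ outside an arbitrary measurable set $\omega$ with $|\omega|\le\kappa^{-3/2}$. For $f$ in the trial space and $w=(-\Delta)^{-1}f$, Cauchy–Schwarz gives $(A^{-1}f,f)\le\int_\Omega a^{-1}|\nabla w|^2$. Hence

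$$A^{-1}\le\kappa^{-1}A_0^{-1}+G,\qquad (Gf,f)=\int_\omega|\nabla w|^2.$$

Here $G\le A_0^{-1}$ and $G_{jj}\le C|\omega|/|j|^2$. If $\Pi$ projects onto the frequencies $|j|\le R=\sqrt{\kappa\Lambda}$, then $G\le2\Pi G\Pi+2R^{-2}I$. It follows that

$$s\le\Lambda\sum_{i\le p}\lambda_i^{-1}\le C\Lambda\Bigl(\frac{\sqrt\Lambda}\kappa+|\omega|R+\frac p{R^2}\Bigr)\le\frac{C\Lambda^{3/2}}\kappa.$$

Theorem 4.1 now gives at most $C\Lambda^{3/2}\ln(\Lambda/\varepsilon)$ steps, independently of the discretization, the contrast $\kappa$ and the shape of the defects.

Conversely, at most $s$ eigenvalues lie below $\Lambda$. Suppose that $\varepsilon\le\frac12$, that $M^2\ge\Lambda$, and that $\kappa$ and $\Lambda$ exceed an absolute constant. Then theorem 5.1(i) requires at least $\Lambda^{3/2}/C$ products. SEE is therefore optimal up to a logarithm on *each* such problem.

## Epilegomena

Given a solvable base problem, an iteration which adds one vector at a time needs no hypothesis on its start, gaps or multiplicities. It proves that no eigenvalue has been missed, and its worst-case number of products with $A$ is optimal up to a logarithm.

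We have not estimated the cost of the intermediate problems, analysed their inexact solution or rounding errors, or tested the method numerically. Nor do we claim that the constants, or the powers of $\gamma$ in theorem 4.3, are sharp.
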